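# AN EXPONENTIAL LOWER BOUND FOR THE LAST ITERATE OF THE THRESHOLD ALGORITHM WITH STRICTLY DECREASING GAINS

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction.

A learning algorithm of Robbins–Monro type [12] stores only its current vector, and this vector has to be used when the observations stop. Fukamichi [7] studied such an algorithm for threshold elements, namely the perceptron with a threshold $\theta$ and variable gains. He proved that it approaches the solution set almost surely, but gave no rate.

We ask how many observations are needed before the current vector satisfies the threshold inequality for a new pattern with high probability. Let the patterns lie in the unit ball of a space of unrestricted dimension and have margin $\rho$. For the gains $\gamma_1n^{-\beta}$, $0<\beta<1$, the worst-case answer is

$$\exp\Big\{\Theta\Big(\frac{1}{\rho^{2}\log(1/\rho)}\Big)\Big\},$$

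although a suitably randomized past vector needs only a number polynomial in $1/\rho$. At an arbitrary fixed error level, our lower bound uses an unfavourable initial vector of norm $O(1/\rho)$. From the initial vector $0$ it holds at levels polynomially small in $\rho$ if $\theta>0$, and at every level below $1/5$ if $\theta=0$. In the latter case an error is an ordinary misclassification.

The cause is that the size of a correction reveals the time at which it is made. A fixed distribution can use this information to steer the algorithm into an error at a prescribed, very late time.

Section 2 contains two Lemmas. In Section 3 we construct the example, for every strictly decreasing sequence of gains. In Section 4 we prove the matching upper bound for the gains $\gamma_1n^{-\beta}$, and show that for fixed $\rho$ their worst-case error probability is $n^{-(1-\beta)+o(1)}$.

## § 2. Preliminaries and notations.

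Lemma 2.1 collects known facts on gradient flows (Brezis [2], Theorems 3.1 and 3.2). Part (ii) follows by integrating the subgradient inequality, since $f$ does not increase along the flow.

**LEMMA 2.1.** *Let $f$ be a finite convex function on a Euclidean space, and let $\sigma(z)$ be the least norm of a subgradient of $f$ at $z$. The semigroup $\Phi_\tau$ generated by $\dot z\in-\partial f(z)$ satisfies, for all $y,z$ and $\tau>0$,*

(i) $\|\Phi_\tau z-z\|\le\tau\sigma(z)$,

(ii) $\|\Phi_\tau z-y\|^2\le\|z-y\|^2+2\tau\,(f(y)-f(\Phi_\tau z))$,

(iii) $\sigma(\Phi_\tau z)\le\sigma(y)+\|z-y\|/\tau$.

The second Lemma limits the accuracy with which a few geometric waiting times can be aimed at a given instant. Put $\psi(\eta)=76\eta/\log(1/\eta)$ for $0<\eta\le10^{-3}$, and $\psi(\eta)=18/(1-\eta)$ for $10^{-3}<\eta<1$.

**LEMMA 2.2.** *Let $I_1,\dots,I_\ell$ be $\{0,1\}$-valued and adapted to a filtration $\{\mathcal F_t\}$. Suppose that $\lambda_t=P\{I_t=1\mid\mathcal F_{t-1}\}$ satisfies $\lambda_{t+1}=\lambda_t$ whenever $I_t=0$. Then, for $k\ge0$ and $0<\eta<1$,*

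$$P\{I_\ell=1,\ I_1+\dots+I_\ell\le k\}\le2\ell^{-\eta}e^{k\psi(\eta)}.\tag{2.1}$$

**PROOF.** Let $\varphi(m)$ be $0$ for $m<0$, be $1$ for $0\le m\le1/\eta$, and be $(\eta m)^{-\eta}$ for $m>1/\eta$. Let $G$ be geometric on $\{1,2,\dots\}$ with parameter $\lambda\in(0,1]$. We claim that, for integers $m>1/\eta$,

$$E\{\varphi(m-G)\}\le(1+\psi(\eta))\,\varphi(m).\tag{2.2}$$

Put $x=\lambda m$ and $r(g)=(m/\max(m-g,1))^\eta-1$. Then

$$\frac{E\{\varphi(m-G)\}}{\varphi(m)}-1\le\sum_{g=1}^m r(g)P\{G=g\}-P\{G>m\}.\tag{2.3}$$

For $g\le m/2$, convexity gives $r(g)\le2\eta g/m$, so these terms contribute at most $\eta\min(1,2/x)$. Since $P\{G=g\}$ is nonincreasing in $g$, it is at most $\min(1/g,\,2E\{G\}/g^2)$. For $g>m/2$ this is at most $\min(2,8/x)/m$. Also

$$\sum_{g=1}^m r(g)\le m^\eta-1+\int_0^m\big((m/y)^\eta-1\big)\,dy\le\frac{2\eta m}{1-\eta}.$$

Hence the sum in (2.3) is at most $18\eta\min(1,1/x)/(1-\eta)$. This proves (2.2) unless $\eta\le10^{-3}$ and $x<\frac14\log(1/\eta)$. In that case $\lambda<1/2$ and $P\{G>m\}\ge e^{-2x}\ge\sqrt\eta\ge19\eta$, so the right-hand side of (2.3) is negative.

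Now let $m_0=\ell$, and let $m_j$ be $\ell$ minus the time of the $j$-th one, or $-1$ if there is no $j$-th one. The gaps between ones are conditionally geometric or infinite. By (2.2), $e^{-j\psi(\eta)}\varphi(m_j)$ is a supermartingale when stopped at the first $j$ with $m_j\le1/\eta$. On the event in (2.1) it stops with $j\le k$ and $\varphi(m_j)=1$. Since $\varphi(\ell)\le2\ell^{-\eta}$, (2.1) follows. ∎

In what follows $\mathbf E_r$ is the $r$-dimensional Euclidean space, with inner product $a\cdot b$. We write $E\{Y;F\}$ for the expectation of $Y$ over an event $F$. Logarithms are natural.

## § 3. Lower bound for strictly decreasing gains.

Let $X,X_1,X_2,\dots$ be independent and identically distributed patterns in $\mathbf E_r$. Let $\theta\ge0$, and let $\{\gamma_n\}$ be positive gains. For $\theta>0$ we say that $a$ *violates* $x$ if $a\cdot x<\theta$. For $\theta=0$ we use the customary condition $a\cdot x\le0$. The algorithm is

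$$a_{n+1}=a_n+\gamma_nI_nX_n,\qquad I_n=\mathbf 1\{a_n\text{ violates }X_n\}.\tag{3.1}$$

For $\theta>0$ this is (3.3) of [7], and for $\theta=0$ it is the variable-increment perceptron (see Duda and Hart [5], Ch. 5). A step with $I_n=1$ is called a *correction*. For $0<\rho\le1/2$ put

$$M=\rho^{-2},\qquad\kappa=\theta+\gamma_1,\qquad\Gamma_n=\gamma_1+\dots+\gamma_n.$$

**ASSUMPTION 3.1.** $\|X\|\le1$ and $u\cdot X\ge\rho$ almost surely, for some unit vector $u$.

**ASSUMPTION 3.2.** $a_1$ is a constant vector with $\|a_1\|\le\kappa/\rho$.

After a change of scale, every problem considered in Section 3 of [7] satisfies these for some $\rho$. The distance to the solution set, studied there, has no uniform rate, because a rare pattern may not have appeared. We consider instead

$$p_n=P\{a_n\text{ violates }X_n\},\qquad p_n^*(\rho)=\sup p_n,$$

where the supremum is over all dimensions, distributions and initial vectors satisfying the two Assumptions.

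Novikoff's argument [11] gives polynomial guarantees for a vote or a selection among past vectors (Freund and Schapire [6], Cesa-Bianchi, Conconi and Gentile [3]). Hanneke and Kontorovich [8] obtain the optimal error $O(M/n)$ for the final vector, but their perceptron cycles through a stored sample.

For the last iterate of stochastic gradient methods, measured by a convex loss, the known penalties for the standard gains are logarithmic. See Shamir and Zhang [14], Harvey et al. [9], Beretta, Cesari and Colomboni [1], and Schliserman and Koren [13]. Diakonikolas, Iakovidis and Ma [4] give a superpolynomial lower bound for the multiclass perceptron in terms of the number of classes, for Gaussian inputs with no margin. We know of no earlier bound for (3.1) with Robbins–Monro gains $\gamma_1n^{-\beta}$, $\beta<1$, that is superpolynomial in $1/\rho$.

**THEOREM 3.1.** *Let $\theta\ge0$, and let $\{\gamma_n\}$ be strictly decreasing.*

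(i) *For each $\varepsilon\in(0,1)$ there are $c,\rho_0>0$, depending only on $\varepsilon$, such that*

$$p_n^*(\rho)\ge1-\varepsilon\qquad\text{for }\rho\le\rho_0,\quad n\le\exp(cM/\log M).$$

(ii) *Let $n_0$ be the least $k\ge1$ with $\Gamma_k\ge\theta M$, assumed to exist. There are absolute constants $c,C,\rho_0>0$ with the following property. If $\rho\le\rho_0$ and $Cn_0\le n\le\exp(cM/\log M)$, then some distribution satisfying Assumption 3.1 gives, from $a_1=0$,*

$$p_n\ge\frac1{5n_0}.$$

*In particular $p_n\ge1/5$ if $\theta=0$.*

*The distributions used have finite support and dimension at most $M$. They depend on $n$, $\theta$ and the gains.*

**PROOF.** We first treat an auxiliary model, in which each observation is blank with probability $1-\mu$ and is then ignored. Here $0<\mu\le1$. Let $m_0$ be a large integer depending only on $\varepsilon$, and put

$$R_m=2^m/\mu,\qquad l_m=\lceil3\log m\rceil,\qquad k_m=64\,l_m,\qquad\delta=\varepsilon2^{-m_0}/16.$$

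Suppose that $R_{m_0}<n\le\exp(cM/\log M)$, and define $J\ge m_0$ by $R_J<n\le2R_J$.

*Step 1. The patterns.* There are *stages* $m=J,J-1,\dots,m_0$, in this order, and stage $m$ consists of $k_m$ *cells*. Number all the cells consecutively by $k=1,\dots,L$. Since $2^J<n$, we have $L=O(\log n\log\log n)$.

Cell $k$ has three patterns $h_k,w_k,d_k$, of which $w_k$ and $d_k$ are its *exits*. A starting pattern $d_0$ is regarded as the only pattern and exit of cell $0$. There is also a final pattern $y=\delta y'$. All of $d_0,h_k,w_k,d_k,y'$ are unit vectors. For a small $\xi>0$, their nonzero mutual inner products are

$$\begin{aligned}
&h_k\cdot d_k=w_k\cdot d_k=\tfrac18,\qquad h_k\cdot w_k=-\xi,\\
&x\cdot h_k=x\cdot d_k=-\xi\quad\text{for each exit }x\text{ of cell }k-1,\\
&x\cdot y'=-\tfrac18\quad\text{for each exit }x\text{ of cell }L.
\end{aligned}\tag{3.2}$$

For $\xi\le1/32$, the absolute values of the off-diagonal entries in each row sum to at most $1/2$. Thus the prescribed Gram matrix has all eigenvalues at least $1/2$, and the vectors exist and form a basis of $\mathbf E_{3L+2}$. A vector having inner products $s_1,s_2,\dots$ with this basis has squared norm at most $2\sum s_i^2$.

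Define $b$ by $b\cdot x=1$ for every pattern $x$. Since $\log n\log\log n\le cM$ for $c\le1$, a sufficiently small $c=c(\varepsilon)$ gives

$$\|b\|^2\le2(3L+1+\delta^{-2})\le M/64.\tag{3.3}$$

In stage $m$, give $h_k,d_k,w_k$ the respective probabilities

$$\mu m^{-3},\qquad\mu m^{-6},\qquad8l_m/R_m,$$

and give $d_0$ the probability $\mu J^{-6}$. For large $m_0$ these sum to at most $\varepsilon\mu$. The rest of the mass $\mu$ goes to $y$.

Call $a\cdot x-\theta$ the *slack* of $x$ at $a$. Because the gains decrease strictly, there are numbers $g_m>0$, different from all the gains, such that for integers $t\ge1$

$$\gamma_t>g_m\iff n-t>R_m.\tag{3.4}$$

Define the initial vector $v$ by prescribing the slacks

$$\xi g_m\ \text{ for }h_k\text{ in stage }m,\qquad\xi\gamma_n/2\ \text{ for }w_k,d_k\ (k\ge1)\text{ and }y,\qquad-\min(\theta,\xi\gamma_n)\ \text{ for }d_0.$$

Then $v$ violates only $d_0$, and $v\cdot x\ge0$ for every pattern $x$. The slacks tend to $0$ with $\xi$, so we can fix $\xi$ so small that

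$$32\xi\gamma_1<\gamma_n,\qquad\xi\le\delta/8,\qquad\|v-\theta b\|\le\rho\gamma_1.\tag{3.5}$$

*Step 2. A timetable.* We define stopping times from the observations alone. Let $T_0$ be the time of the first appearance of $d_0$. Cell $k$, of stage $m$, is *early* if $n-T_{k-1}>R_m$, and *late* otherwise. In a late cell we wait for the next appearance of $d_k$. In an early cell we wait for the next appearance of $h_k$ or $d_k$, and after that for $w_k$. Let $T_k$ be the time at which the cell is completed.

Call the waits for the patterns $w_k$ *long* and the other waits *short*, counting the wait for $d_0$ in stage $J$. In stage $m$, a short wait has conditional mean at most $m^6/\mu$. A long wait is, given the past, geometric with parameter $8l_m/R_m$. We say that stage $m$ *fails* in any of the following cases.

(a) In some early cell, $d_k$ comes before $h_k$. This has probability at most $k_mm^{-3}$.

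(b) The short waits total more than $R_m/4$. By Markov's inequality this has probability at most $4(k_m+1)m^62^{-m}$.

(c) Some long wait exceeds $R_m/4$. This has probability at most $k_me^{-l_m}\le k_mm^{-3}$.

(d) All $k_m$ cells are early, and their long waits total at most $R_m$. This requires $k_m$ successes in $\lfloor R_m\rfloor$ trials, and has probability at most $(8l_m)^{k_m}/k_m!\le(e/8)^{k_m}\le m^{-3}$.

These bounds are summable in $m$. Hence, for large $m_0$, no stage fails with probability at least $1-\varepsilon$.

Assume that no stage fails, and suppose that the time left, $n-t$, lies in $[R_m,2R_m]$ at the beginning of stage $m$. This holds for $m=J$ and $t=0$. At the end of the stage the time left is at most $R_m$, because either a cell was late or (d) is excluded. It is at least $R_m/2$, because from the beginning of the last early cell (or of the stage, if no cell is early) there are only short waits and at most one long wait. By induction, $T=T_L$ satisfies

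$$0<n-T\le R_{m_0}.\tag{3.6}$$

*Step 3. The algorithm follows the timetable.* Still assuming that no stage fails, we show by induction that, up to time $T$, corrections occur exactly at the ends of the waits.

Suppose that an exit of cell $k-1$ is corrected at time $t=T_{k-1}$. Until then, the slacks of cell $k$, of all later cells and of $y$ have not changed. By (3.2), $d_k$ now becomes violated. The slack of $h_k$ becomes $\xi(g_m-\gamma_t)$, which by (3.4) is negative if the cell is early and positive if it is late.

In a late cell, $d_k$ is the only violated pattern of the cell. Its correction raises all three slacks of the cell by at least $\gamma_n/8$.

In an early cell, $h_k$ is corrected first, since (a) is excluded. This raises the slacks of $h_k$ and $d_k$ by at least $\gamma_n/8$, and makes $w_k$ violated. The correction of $w_k$ then raises its own slack by at least $\gamma_n$.

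Up to time $T$, the total loss of slack of any pattern of a cell is at most $4\xi\gamma_1<\gamma_n/8$. For $d_0$ this includes its initial deficit. So a pattern that has received one of the above increases, or $d_0$ after its correction, is not violated again up to time $T$. This completes the induction.

After the correction at time $T$, the slack of $y$ is

$$\xi\gamma_n/2-\delta\gamma_T/8\le-\delta\gamma_T/16.$$

Every other pattern has a nonpositive inner product with $y$. Hence this slack can later rise only at a correction of $y$, and then by less than $\delta^2\gamma_T$. By Markov's inequality, the probability that $y$ appears more than $1/(16\delta)$ times in the $\lfloor R_{m_0}\rfloor$ observations after $T$ is at most $16\delta2^{m_0}=\varepsilon$. With (3.6) we obtain, in the auxiliary model,

$$P\{a_n\cdot y<\theta\}\ge1-2\varepsilon,\qquad P\{X_n=y\}\ge(1-\varepsilon)\mu.\tag{3.7}$$

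*Step 4. Proof of* (i). Take $\mu=1$, $a_1=v$ and $u=b/\|b\|$. The Assumptions follow from (3.3) and (3.5), and (3.7) gives $p_n\ge1-3\varepsilon$. For the remaining values $n\le2^{m_0}$, take $X=\rho u$ and $a_1=-\kappa u/\rho$. Then $p_n=1$ as soon as $M>2^{m_0}$. Replacing $\varepsilon$ by $\varepsilon/3$ proves (i).

*Step 5. Proof of* (ii). Take $\varepsilon=1/25$, $\mu=1/(2n_0)$, $C=2^{m_0+2}$ and $\rho\le1/4$. Let $j\le n_0$ be the least positive integer with $\Gamma_j\ge\theta M/16$. By (3.3) and (3.5),

$$\|v\|\le\theta\sqrt M/8+\rho\gamma_1\le4\rho\Gamma_j.$$

We can therefore add to $v/\Gamma_j$ a component in one new orthogonal direction, so as to obtain a vector $x_0$ of norm $4\rho$. Replace the blank observation by the pattern $x_0$.

We have $x_0\cdot x\ge0$ for every pattern $x$. The vector $b+2x_0/\|x_0\|^2$ has inner product at least $1$ with every pattern, including $x_0$, and has norm at most $\sqrt M$. Thus Assumption 3.1 holds.

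With probability $(1-\mu)^{n_0}\ge1/2$, the first $n_0$ observations all equal $x_0$. Starting from $0$, the algorithm then makes exactly $j$ corrections and arrives at $\Gamma_jx_0$. This vector gives the old patterns the same slacks as $v$, and $x_0$ is never violated again. On this event the subsequent corrections are those of the auxiliary model. By (3.7),

$$p_n\ge\Big(\frac12-2\varepsilon\Big)\frac{1-\varepsilon}{2n_0}\ge\frac1{5n_0}.\qquad∎$$

## § 4. Matching upper bound.

We now show that the exponent $M/\log M$ has the right order. We use the classical comparison of a stochastic algorithm with its mean flow (Ljung [10]), applying it on all dyadic time scales before $n$. We also take an earlier iterate as a reference point, as in Shamir and Zhang [14].

**THEOREM 4.1.** *Let $\theta\ge0$ and $\gamma_n=\gamma_1n^{-\beta}$, where $0<\beta<1$.*

(i) *There is $\rho_0>0$, depending on $\theta,\gamma_1,\beta$, such that*

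$$p_n^*(\rho)\le\exp(-M^{1/4})\qquad\text{for }\rho\le\rho_0,\quad n\ge\exp\Big(\frac{10^4}{1-\beta}\cdot\frac M{\log M}\Big).$$

(ii) *For each fixed $\rho\le1/2$, we have $p_n^*(\rho)=n^{-(1-\beta)+o(1)}$ as $n\to\infty$.*

**PROOF.** Let $p(a)$ be the probability that $a$ violates $X$. We apply Lemma 2.1 to $f(a)=E\{(\theta-a\cdot X)_+\}$. The vector $-E\{X;\,a\text{ violates }X\}$ is a subgradient of $f$ at $a$, so $\sigma(a)\le p(a)$.

Put $z^*=2\kappa u/\rho$. Then $f(z^*)=0$ and $\sigma(z^*)=0$. As in [11], a correction at time $t$ decreases $\|a_t-z^*\|^2$ by at least $2\kappa\gamma_t$. Hence

$$\|a_t-z^*\|\le3\kappa\sqrt M,\qquad\sum_t\gamma_tI_t\le\tfrac92\kappa M.\tag{4.1}$$

Fix $n$ with $n^{1-\beta}\ge2$. Write $\gamma=\gamma_n$ and $U(\ell)=I_{n+1-\ell}+\dots+I_n$. We use only $\ell\le\lceil n/2\rceil$, so all the gains involved lie in $[\gamma,2\gamma]$. Projection on $u$ gives

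$$\gamma\rho\,U(\ell)\le\|a_{n+1}-a_{n+1-\ell}\|.\tag{4.2}$$

*Step 1. The number of recent corrections.* Let $1\le\ell\le L\le\lceil n/2\rceil$, and condition on $a_{n+1-L}=a$. We show that, for every $z$,

$$E\{U(\ell)\}\le111^2(M+\Delta),\qquad\Delta=\ell\sqrt M\Big(\sigma(z)+\frac{\|a-z\|}{\gamma L}\Big).\tag{4.3}$$

Let $\zeta$ be determined by $X_1,\dots,X_{t-1}$, let $E_t$ denote expectation given these observations, and put $\zeta'=\Phi_{\gamma_t}\zeta$. The subgradient inequality and Lemma 2.1 (ii) give, in turn,

$$\begin{aligned}
E_t\{\|a_{t+1}-\zeta'\|^2\}&\le\|a_t-\zeta'\|^2+2\gamma_t(f(\zeta')-f(a_t))+\gamma_t^2p(a_t)\\
&\le\|a_t-\zeta\|^2+4\gamma^2p(a_t).
\end{aligned}\tag{4.4}$$

Define $J$ by $2^J\ell\le L<2^{J+1}\ell$. Put $L_j=2^j\ell$ for $0\le j<J$ and $L_J=L$. Let $t_j=n+1-L_j$ and $N_j=E\{U(L_j)\}$. Define

$$z_J=z,\qquad z_{j-1}=\Phi_{\tau_j}a_{t_j},\qquad\text{where }\ \tau_j=\sum_{t_j\le t<t_{j-1}}\gamma_t\ge2^{j-1}\ell\gamma,$$

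and let $D_j=E\{\|a_{t_j}-z_j\|\}/\gamma$. Iterating (4.4), and iterating Lemma 2.1 (iii), we obtain respectively

$$D_{j-1}\le2\sqrt{N_j},\qquad E\{\sigma(z_j)\}\le\sigma(z)+\sum_{i=j+1}^J\frac{D_i}{2^{i-1}\ell}.\tag{4.5}$$

Put $H_j=\sum_{t=t_j}^n\gamma_t\le2^{j+2}\ell\gamma$. By (4.2) and Lemma 2.1 (i),

$$\gamma\rho\,U(L_j)\le\|a_{n+1}-\Phi_{H_j}z_j\|+H_j\sigma(z_j)+\|z_j-a_{t_j}\|.$$

By (4.4), applied conditionally on the observations before $t_j$, the first term on the right has mean at most $\gamma(D_j+2\sqrt{N_j})$. Inserting (4.5) and $D_J=\|a-z\|/\gamma$, we get

$$N_j\le32\sqrt M\sum_{i=j}^J2^{j-i}\sqrt{N_i}+16\cdot2^j\Delta.$$

Let $Q=\max_jN_j/(M+2^j\Delta)$. For $i\ge j$ we have $\sqrt{MN_i}\le\sqrt Q\,2^{(i-j)/2}(M+2^j\Delta)$. Hence $Q\le110\sqrt Q+16$, and so $Q\le111^2$. Since $L_0\ge\ell$, this proves (4.3).

We use (4.3) in two ways. Put $\pi_0=2n^{\beta-1}$, and take first $z=z^*$ and $L=\lceil n/2\rceil$, using (4.1). Then take $z=a$. With a constant $C_1$ depending only on $\theta/\gamma_1$, we obtain

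$$E\{U(\lfloor1/\pi_0\rfloor)\}\le C_1M,\qquad E\{U(\lfloor1/p(a)\rfloor)\mid a_{n+1-L}=a\}\le C_1M\quad\text{if }Lp(a)\ge1.\tag{4.6}$$

*Step 2. A quiet time.* Fix $A\ge1$ and $B\ge2$. We construct integers $\ell_1>\ell_2>\cdots$, and write

$$\pi_i=p(a_{n+1-\ell_i}),\qquad q_i=\ell_i\pi_i.$$

We stop at the first index $\nu\ge1$ with $q_\nu\le A$. Let $\mathcal G_i$ be the $\sigma$-field of the observations up to time $n-\ell_i$, with $\mathcal G_0$ trivial. Each $\ell_i$ will be $\mathcal G_{i-1}$-measurable, so that $n-\ell_i$ is a stopping time.

If $e^{-B}/\pi_{i-1}\le1$, take $\ell_i=1$. Then $q_i\le1$ and we stop. Otherwise the sum of $1/\ell$ over the integers in $[e^{-B}/\pi_{i-1},\,1/\pi_{i-1}]$ is at least $B-\log2\ge B/2$. By (4.6), the sum of $E\{p(a_{n+1-\ell})\mid\mathcal G_{i-1}\}$ over the same integers is at most $C_1M$. So one of them satisfies

$$E\{\ell\,p(a_{n+1-\ell})\mid\mathcal G_{i-1}\}\le2C_1M/B,$$

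and we let $\ell_i$ be the least such integer. If $q_i>A$, then $\ell_{i+1}\le1/\pi_i<\ell_i$, so the construction terminates. On $\{\nu\ge i\}$ we have

$$E\{q_i;\,q_i>1\mid\mathcal G_{i-1}\}\le\frac{2C_1M}B,\qquad\frac1{\ell_i}\le e^B\pi_{i-1},\qquad\pi_i\le e^Bq_i\pi_{i-1}.\tag{4.7}$$

*Step 3. After the quiet time.* Condition on $\mathcal G_\nu$, and write $a=a_{n+1-\ell_\nu}$ and $U=U(\ell_\nu)$. Let $K$ be the number of the last $\ell_\nu$ observations that are violated by the fixed vector $a$. It is binomial with mean at most $A$, so $P\{K\ge k\mid\mathcal G_\nu\}\le A^k/k!$.

A correction at one of these $K$ observations increases $\|a_t-a\|$ by at most $2\gamma$. At any other correction $(a_t-a)\cdot X_t\le0$, so $\|a_t-a\|^2$ increases by at most $4\gamma^2$. By induction, $\|a_{n+1}-a\|\le2\gamma(K+\sqrt U)$. With (4.2), this gives $U\le4M+4K\sqrt M$.

The probability $p(a_t)$ changes only after a correction, so Lemma 2.2 applies. For every integer $k\ge1$ and $0<\eta<1$,

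$$P\{I_n=1\mid\mathcal G_\nu\}\le\frac{A^k}{k!}+2\ell_\nu^{-\eta}\exp\big\{\big(4M+4(k-1)\sqrt M\big)\psi(\eta)\big\}.\tag{4.8}$$

*Step 4. Proof of* (i). Let $M$ be large, and take

$$A=\sqrt M,\qquad B=M^{2/3},\qquad j=\lceil M^{1/4}\rceil,\qquad k=\lceil6\sqrt M\rceil,\qquad\eta=M^{-1/2}.$$

By (4.7), $P\{\nu>j\}\le(2C_1M^{-1/6})^j\le e^{-2j}$. Also, the probability that $q_i>e^B$ for some $i\le\min(j,\nu)$ is at most $jC_1Me^{-B}$. Outside these two events,

$$\ell_\nu\ge e^{-2jB}/\pi_0\ge n^{(1-\beta)/2}\ge\exp(5000M/\log M),$$

because $jB=O(M^{11/12})$. The expression in braces in (4.8) is at most $28M\psi(\eta)=4256\sqrt M/\log M$. Therefore

$$p_n\le e^{-2j}+jC_1Me^{-B}+(e/6)^k+2\exp(-744\sqrt M/\log M)\le\exp(-M^{1/4}).$$

*Step 5. Proof of* (ii). Fix $M$ and $\eta\in(0,1)$. Take $B=2$, and take $A$ so large that $e^2A^{\eta-1}C_1M\le1/2$. By (4.7),

$$E\{\pi_i^\eta;\,\nu>i\}\le\tfrac12E\{\pi_{i-1}^\eta;\,\nu>i-1\}.$$

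It follows that $E\{\ell_\nu^{-\eta}\}\le e^2E\{\pi_{\nu-1}^\eta\}\le2e^2\pi_0^\eta$. In (4.8) take $k=\lceil2\log n/\log\log n\rceil$. Then $A^k/k!\le1/n$ for large $n$, and the exponential factor is $n^{o(1)}$. These estimates are uniform under the Assumptions, so

$$p_n^*(\rho)\le n^{-\eta(1-\beta)+o(1)}\qquad\text{for every }\eta<1.$$

For the reverse inequality, let $e_1,e_2$ be orthonormal. Let $X=2\rho e_1$ with probability $\gamma_1/(2\Gamma_n)$ and $X=e_2$ otherwise, and let $a_1=-\gamma_1e_1/(2\rho)$. The Assumptions hold with $u=(e_1+\sqrt3e_2)/2$. The inner product of $a_t$ with the first pattern starts at $-\gamma_1$, and its expected increase up to time $n$ is at most $\gamma_1/2$. It is therefore still negative with probability at least $1/2$, and

$$p_n\ge\frac{\gamma_1}{4\Gamma_n}\ge\frac{1-\beta}4\,n^{-(1-\beta)}.\qquad∎$$

**COROLLARY 4.1.** *Fix $\theta\ge0$ and the gains $\gamma_1n^{-\beta}$, $0<\beta<1$. Let $N(\rho,\varepsilon)$ be the least $N$ such that $p_n^*(\rho)\le\varepsilon$ for all $n\ge N$. For each fixed $\varepsilon\in(0,1)$,*

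$$\log N(\rho,\varepsilon)=\Theta\Big(\frac1{\rho^2\log(1/\rho)}\Big)\qquad\text{as }\rho\to0.$$

*The same holds when only $a_1=0$ is admitted, provided that either $\theta=0$ and $\varepsilon<1/5$ is fixed, or $\theta>0$ and $\varepsilon=\rho^s$ with a fixed $s>2/(1-\beta)$.*

**PROOF.** Combine Theorem 3.1 with Theorem 4.1 (i). For the last assertion, note that $n_0=O(M^{1/(1-\beta)})$. ∎

**REMARK.** By (4.1), a vector $a_t$ chosen from $a_1,\dots,a_n$ with probability $\gamma_t/\Gamma_n$ has error probability at most $9\kappa M/(2\Gamma_n)$. For the gains of this section it reaches the level $\varepsilon$ after $O((M/\varepsilon)^{1/(1-\beta)})$ observations. The exponential cost thus comes from stopping at a time fixed in advance.

For $\theta>0$ our example concerns the inequality $a\cdot X\ge\theta$ required in [7], and gives no lower bound for the event $a\cdot X\le0$. We have not decided whether a fixed error level also needs exponentially many observations when $\theta>0$ and $a_1=0$, nor what happens in a fixed dimension.
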